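\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{known}{Theorem K}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{How much optimality\\ a limiting co-state arc requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khlopin proved that a weakly uniformly overtaking optimal process in an
infinite horizon problem with free right end has a limiting co-state arc.
We study how far the optimality assumption can be relaxed. First, for
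problems with compact sets of controls and initial states, we prove a
converse. Among monotone criteria, which keep accepting a process when its
competitors get worse, weakly uniform overtaking is the weakest one that
makes a limiting arc necessary. Second, we settle the case of classical
optimality, with the cost integral convergent on every admissible process,
for controllable linear systems with a fixed initial state and an optimal
control that stays away from the boundary of the control set. For constant
coefficients and dimension at least two, a limiting arc is necessary if and
only if the system has no eigenvalue with positive real part. If the
infinite-horizon payoff of the optimal control is required to be smooth in
the initial state, it is necessary if and only if there is at most one such
eigenvalue. The last bound rests on a family of smooth functions on a square
that tend to zero at every point, although their gradients are nowhere small.
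\end{abstract}

{\bf 49K15; 49J52; 93B05}

\bigskip

The Maximum Principle on an infinite horizon, as proved by Halkin
\cite{Halkin}, contains no condition at infinity. Under assumptions of
dominating discount type, the missing condition is supplied by the
Aseev--Kryazhimskii formula \cite{AK,AV}. Seierstad \cite{Sei} obtained the
co-state arc as a limit of arcs that vanish at large times. Khlopin
\cite{K13,K15} showed that this requires no asymptotic assumptions, provided
that the approximating trajectories, all generated by the optimal control,
may start from nearby points. The resulting arcs are called limiting. The
price is paid in the optimality criterion. The process must be weakly
uniformly overtaking optimal: along some sequence of horizons, it must be
almost optimal against all competitors at once.

Several facts are known about other criteria. Agreeable optimality is not
enough \cite[Example~2]{K13}. Neither is weakly overtaking optimality, as one
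can read off from the oscillator in \cite[Example~4.3]{Bel}. Overtaking
optimality is enough if the gradients of the truncated payoffs are uniformly
bounded \cite{K17}. In \cite[Theorem~4.6]{K19}, this bound is replaced by the
assumption that the pointwise and epigraphical limits of the payoffs agree.
Both positive results bring asymptotic assumptions back. We ask what can be
done without them.

Our first result (Theorem~\ref{t1}) is a converse of Khlopin's theorem. Take
any process that is not weakly uniformly overtaking optimal, in any problem
with compact sets of controls and initial states. We build a planar
linear-quadratic problem and a process in it that compares at least as well
with its competitors, yet has no limiting arc. So the theorem of \cite{K15}
cannot be extended to any weaker monotone criterion. The form of this
statement is modelled on the Gould--Tolle theorem on the weakest constraint
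qualification \cite{GT}.

This leaves the classical setting, where the cost integral converges on every
admissible process. Convergence is not a monotone requirement, and here the
answer depends on the dynamics. For controllable linear systems with a fixed
initial state and an interior optimal control, it is determined by one
integer $d$ (Theorem~\ref{t2}). For constant coefficients, $d$ is the number
of unstable modes. Let the dimension be at least two. If $d=0$, a limiting
arc always exists. If $d=1$, it exists when the infinite-horizon payoff of
the optimal control is smooth in the initial state, and it may fail to exist
when this payoff is only convex and Lipschitz. If $d\ge2$, it may fail to
exist even when this payoff is identically zero.

The last case uses a fact of real analysis (Proposition~\ref{plane}): in the
plane, a pointwise limit of smooth functions may be zero although their
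gradients stay away from zero everywhere. The closest phenomenon known to us
is Buczolich's solution of Weil's gradient problem \cite{Buc}, which concerns
a single differentiable function; we do not use his construction. Our examples
also show that passing to the convex hull of the limiting gradients does not
restore necessity. This contradicts one assertion of \cite{K19}; see
Subsect.~\ref{example}.

\section{Problem statement and definitions}

Put $\T\rav[0,\infty)$ and $\X\rav\R^m$. We deal with the problem
\begin{subequations}\label{P}
\begin{gather}
\text{Minimize } l(b)+\int_0^\infty f_0(x,u,t)\,dt\\
\text{subject to } \dot x=f(x,u,t),\quad u\in U,\quad x(0)=b\in\mathcal C.
\end{gather}
\end{subequations}
Throughout the paper, the following is assumed:
\begin{itemize}
\item $U$ and $\mathcal C$ are compact subsets of Euclidean spaces, and $l$
is locally Lipschitz;
\item $f$, $f_0$ and their derivatives in $x$ are Borel in $t$ and continuous
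in $(x,u)$; on bounded sets, they are bounded and uniformly Lipschitz in $x$;
\item $\|f(x,u,t)\|/(1+\|x\|)$ is bounded on $\X\times U\times[0,T]$ for each $T$.
\end{itemize}
These conditions imply those of \cite{K15}. An admissible process is a pair
$(b,u)$, where $b\in\mathcal C$ and $u:\T\to U$ is measurable. For $b\in\X$,
let $J(b,u;T)$ be the integral of $f_0$ over $[0,T]$ along the trajectory
generated by $u$ from $b$. Its limit as $T\to\infty$, when it exists, is
denoted by $J(b,u;\infty)$.

A \emph{marked problem} is a problem \eqref{P} together with an admissible
process $(b^*,u^*)$. Its \emph{loss set} $\cJ\subset C(\T)$ consists of the
functions
\[
j(T)=l(b)+J(b,u;T)-l(b^*)-J(b^*,u^*;T),
\]
where $(b,u)$ runs over all admissible processes. This set contains zero and
is uniformly bounded on each bounded interval. The letter $\tau$ always stands
for a sequence $\tau_n\uparrow\infty$.

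\begin{definition}
The marked process is \emph{uniformly $\tau$-overtaking optimal} if
$\inf_{j\in\cJ}j(\tau_n)\to0$. It is \emph{weakly uniformly overtaking
optimal} if this holds for some $\tau$. It is \emph{overtaking optimal} if
$\liminf_{T\to\infty}j(T)\ge0$ for each $j\in\cJ$.
\end{definition}

The first notion is given in the form in which it is used in
\cite[Sect.~4]{K15}. For these and other criteria, see also \cite{Car}.

\begin{definition}
A loss set $\cJ'$ \emph{dominates} $\cJ$ if there is a continuous function
$\varepsilon$, tending to zero at infinity, with the following property: for
each $j'\in\cJ'$, there are $j\in\cJ$ and $s\in[0,1]$ such that
\[
j'(T)\ge s\,j(T)-\varepsilon(T)\qquad\forall T\in\T.
\]
An \emph{optimality criterion} is a class of marked problems, which are said
to be accepted. It is \emph{monotone} if, along with any marked problem, it
accepts all marked problems whose loss sets dominate the loss set of that one.
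\end{definition}

Here $sj$ is the expected loss in a lottery between the marked process and one
of its competitors. Thus, monotonicity says that an optimal process stays
optimal if every new competitor is, up to a vanishing error, no better than
such a lottery. The three criteria above are monotone. So are weakly overtaking
optimality ($\limsup_{T\to\infty} j(T)\ge0$ for each $j$), the criteria
obtained from these four by replacing $j$ with its Ces\`aro mean, and uniform
overtaking in measure:
\[
\lim_{\theta\to\infty}\ \sup_{j\in\cJ}\
\operatorname{meas}\{T>\theta\mid j(T)<-\delta\}=0\qquad\forall\delta>0.
\]

Our second result concerns linear systems
\begin{equation}\label{lin}
\dot x=A(t)x+B(t)u,\qquad u\in U,\qquad x(0)=b^*,
\end{equation}
with locally bounded Borel coefficients; here $\mathcal C=\{b^*\}$ and $l=0$.
Let $\dot\Phi=A\Phi$, where $\Phi(0)$ is the identity matrix, and put
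$D(t)\rav\Phi^{-1}(t)B(t)$.

\begin{definition}
System \eqref{lin} is \emph{controllable} if the only row vector $p$ with
$pD(t)=0$ a.e.\ on $\T$ is zero. Its \emph{defect} is $d\rav\dim P$, where
\[
P\rav\Big\{p\ \Big|\ \int_0^\infty\|pD(t)\|\,dt<\infty\Big\}.
\]
\end{definition}

The equality $d=0$ is the classical condition for global null controllability
by bounded controls; see \cite{SB}.

\begin{definition}
A control $u^*$ is \emph{interior} if, for some $r>0$, the closed ball of
radius $r$ about $u^*(t)$ lies in $U$ for all $t$. Given \eqref{lin} and
$u^*$, a running cost $f_0$ is \emph{proper} if
\begin{itemize}
\item it is continuously differentiable in $(x,u)$, with the derivative
bounded on bounded sets;
\item $J(b^*,u;\infty)$ exists and is finite for every admissible $u$, and it
attains its minimum at $u^*$.
\end{itemize}
\end{definition}

\section{PMP relations and main results}

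Let $H(x,u,\psi,\lambda,t)\rav\psi f(x,u,t)-\lambda f_0(x,u,t)$, and let $x^*$
be the trajectory of the marked process. Consider the relations
\begin{subequations}\label{pmp}
\begin{align}
\dot x(t)&=f\big(x(t),u^*(t),t\big),\label{pmpx}\\
-\dot\psi(t)&=\frac{\partial H}{\partial x}
   \big(x(t),u^*(t),\psi(t),\lambda,t\big),\label{pmppsi}\\
\max_{v\in U}H\big(x(t),v,\psi(t),\lambda,t\big)
   &=H\big(x(t),u^*(t),\psi(t),\lambda,t\big).\label{pmpmax}
\end{align}
\end{subequations}
A \emph{solution of the PMP} is a nonzero pair $(\psi^*,\lambda^*)$ with
$\lambda^*\ge0$ that satisfies \eqref{pmp} a.e.\ for $x=x^*$.

\begin{definition}[\cite{K15}]
A solution of the PMP is \emph{$\tau$-limiting} if $(x^*,\psi^*,\lambda^*)$ is
a pointwise limit of solutions $(x_n,\psi_n,\lambda_n)$ of
\eqref{pmpx}--\eqref{pmppsi} such that $\psi_n(\tau'_n)=0$, where $\tau'$ is a
subsequence of $\tau$. It is \emph{limiting} if it is $\tau$-limiting for some
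$\tau$.
\end{definition}

Put $I(\xi;T)\rav\frac{\partial J}{\partial b}(\xi,u^*;T)$. By the Cauchy
formula, $\psi_n(\tau_n')=0$ is equivalent to
$\psi_n(0)=-\lambda_nI(x_n(0);\tau'_n)$. Hence a solution $(\psi^*,1)$ of the
PMP is $\tau$-limiting if and only if
\begin{equation}\label{grad}
-\psi^*(0)=\lim_{n\to\infty}I(\xi_n;\tau'_n)
\end{equation}
for some $\xi_n\to b^*$ and some subsequence $\tau'$ of $\tau$; see
\cite[Sect.~3.1]{K15}.

The result whose sharpness we study reads as follows.

\begin{known}[{\cite[Theorem~2.1]{K15}}]
If the marked process is uniformly $\tau$-overtaking optimal, then the PMP has
a $\tau$-limiting solution.
\end{known}

In \cite{K15}, this solution also satisfies a transversality condition at
$t=0$. Our counterexamples have no limiting solution even without that
condition.

\begin{theorem}\label{t1}
For a marked problem with loss set $\cJ$, the following are equivalent:
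\begin{itemize}
\item[(i)] its marked process is weakly uniformly overtaking optimal;
\item[(ii)] every marked problem whose loss set dominates $\cJ$ has a limiting
solution of the PMP;
\item[(iii)] assertion (ii) holds for those marked problems in which $m=2$,
the initial state is fixed, the dynamics is linear, $f_0$ is a quadratic
polynomial in $(x,u)$, and the marked process is overtaking optimal.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{proof1}. The payoff in the planar problem
has a narrow valley along a slowly turning ray. Each ray imitates one
competitor from the given problem, namely one that is ahead of the marked
process when the valley passes over that ray.

\begin{theorem}\label{t2}
Let system \eqref{lin} be controllable, with defect $d$, and let $u^*$ be an
interior control.
\begin{itemize}
\item[(a)] If $d=0$ or $m=1$, then, for every proper cost and every $\tau$,
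the PMP has a $\tau$-limiting solution.
\item[(b)] If $d=1$, the same holds for every proper cost such that
$J(\cdot,u^*;\infty)$ is continuously differentiable near $b^*$.
\item[(c)] If $d\ge1$ and $m\ge2$, there is a proper cost such that
$J(\cdot,u^*;\infty)$ is convex and Lipschitz and the PMP has no limiting
solution.
\item[(d)] If $d\ge2$, there is a proper cost such that
$J(\cdot,u^*;\infty)\equiv0$ and the PMP has no limiting solution.

Moreover, there is a function $g(x,u,t)$ with the following two properties.
Its improper integral over $\T$ is zero for every admissible control and every
initial state. If $f_0$ is any proper cost for which $I$ is bounded near $b^*$
uniformly in $T$, then $f_0+g$ is a proper cost with no limiting solution, and
for this cost $\|I(\xi;T)\|\to\infty$ as $\xi\to b^*$, $T\to\infty$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{proof2}, where we also show that
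$J(\cdot,u^*;\infty)$ is defined near $b^*$ for every proper cost. Convergence
on all admissible processes forces the payoffs to converge uniformly on each
plane of a parallel family of codimension $d$. This settles the case $d=0$,
and, together with the Baire theorem, it yields (b). In codimension two, the
following function becomes available.

\begin{proposition}\label{plane}
There is a bounded $C^\infty$ function $R$ on $(-1,1)^2\times[1,\infty)$ such
that $R(y,\sigma)\to0$ as $\sigma\to\infty$ for every $y$, while, for all $y$
and $\sigma$,
\[
\Big|\frac{\partial R}{\partial y_1}(y,\sigma)\Big|+
\Big|\frac{\partial R}{\partial y_2}(y,\sigma)\Big|
\ge\frac{1}{2\sqrt{\max(|y_1|,|y_2|)+1/\sigma}}.
\]
\end{proposition}

It is constructed in Appendix~A.

\section{Corollaries of Theorems \ref{t1} and \ref{t2}}

\subsection{Criteria and spectra}

\begin{corollary}
For a monotone criterion, the following are equivalent: every accepted problem
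has a limiting solution of the PMP; the marked process of every accepted
problem is weakly uniformly overtaking optimal.
\end{corollary}

Indeed, under the first assertion, monotonicity gives (ii) for each accepted
problem, and hence (i). The converse is Theorem~K.

\begin{corollary}
Let $m\ge2$, let $A$ and $B$ be constant and satisfy the Kalman rank
condition, and let $u^*$ be interior. Denote by $d_+$ the number of eigenvalues
of $A$ with positive real part, counted with multiplicity. A limiting solution
exists
\begin{itemize}
\item for all proper costs if and only if $d_+=0$;
\item for all proper costs with $J(\cdot,u^*;\infty)$ continuously
differentiable near $b^*$ if and only if $d_+\le1$.
\end{itemize}
\end{corollary}

It suffices to check that $d=d_+$. Write $p=p_++p_-$, where $p_+$ belongs to
the left spectral subspace of these eigenvalues and $p_-$ to the complementary
one. The function $p_+e^{-At}B$ decays exponentially. The exponential
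polynomial $p_-e^{-At}B$ has no decaying terms, so it is summable only if it
vanishes identically. By the rank condition, this means $p_-=0$.

\subsection{Example}\label{example}

Fix a smooth function $\alpha$ that equals $0$ on $[0,1]$ and $1$ on
$[2,\infty)$; it will also be used in Section~\ref{proof2}. Let $\beta\ge0$ be
a smooth function with integral $1$ supported in $[0,1]$. For a number
$\delta>0$ and a smooth function $K(t)\ge t^3$, put
\[
F(x,t)\rav\alpha(t)\Big(-\delta x_1+K(t)\big(x_2-x_1/t\big)^2\Big),
\qquad x\in\R^2,
\]
and consider the problem
\begin{subequations}\label{ex}
\begin{gather}
\text{Minimize }\int_0^\infty
 \Big(e^{-t}\|u\|^2+\frac{\partial F}{\partial t}(x,t)\Big)dt\\
\text{subject to }\dot x=\beta(t)u,\quad \|u\|\le1,\quad x(0)=0.
\end{gather}
\end{subequations}
Mark the control $u^*\equiv0$. After time $1$, each trajectory rests at a
point $x$ of the unit disc, and its loss is
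\begin{equation}\label{exloss}
\int_0^Te^{-t}\|u(t)\|^2dt+F(x,T)\ \ge\ F(x,T).
\end{equation}
We have $F(0,T)=0$, and $F(x,T)\to+\infty$ for $x\ne0$ because $K(T)\ge T^3$.
Thus, $u^*$ is overtaking optimal.

Every solution of \eqref{pmppsi} is constant on $[0,1]$, and \eqref{pmpmax}
gives $\psi^*(0)=0$. Therefore $\lambda^*>0$. On the other hand,
$I=\partial F/\partial x$, so that the coordinates of $I$ satisfy
\[
I_1(\xi;T)+I_2(\xi;T)/T=-\delta\qquad\forall\xi\in\R^2,\ T\ge2.
\]
Hence every finite limit of $I(\xi_n;T_n)$ with $T_n\to\infty$ has first
coordinate $-\delta$. By \eqref{grad}, \emph{problem \eqref{ex} has no
limiting solution.}

\begin{remark}
In this example, $-\psi^*(0)$ is not even in the closed convex hull of the
finite limiting gradients. In Theorem~\ref{t2}(d), there are no such gradients
at all. In both cases the PMP has only solutions with $\lambda^*>0$.
Corollary~4.3 of \cite{K19}, in the arXiv version dated October 2020, asserts
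the inclusion in this convex hull for every weakly overtaking optimal process
with free right end, without a bound on $I$. In that generality the assertion
is false. Our examples do not affect the case of bounded gradients.
\end{remark}

\section{Proof of Theorem \ref{t1}}\label{proof1}

\subsection{Step 1: Reduction to the example}

Let $\cJ'$ dominate $\cJ$. Since both sets contain zero,
\[
0\ge\inf_{j'\in\cJ'}j'(T)\ge\inf_{j\in\cJ}j(T)-\varepsilon(T).
\]
So (i) implies (ii) by Theorem~K. Clearly, (ii) implies (iii).

Suppose that (i) fails. Then there are $\delta>0$ and $\theta_0\ge2$ such that
the open sets $\{T\mid j(T)<-\delta\}$, $j\in\cJ$, cover $[\theta_0,\infty)$.
To refute (iii), it is enough to choose $K$ so that the loss set of
\eqref{ex}, with this $\delta$, dominates $\cJ$.

\subsection{Step 2: Assigning competitors to rays}

By compactness of bounded segments, there are times
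$\theta_0<\theta_1<\dots\to\infty$ and functions $j_k\in\cJ$ such that
$j_k<-\delta$ on $[\theta_k,\theta_{k+1}]$ for all $k\ge0$. Put $j_{-1}\rav0$ and
\[
Y_{-1}\rav(-\infty,0]\cup[1/\theta_0,\infty),\qquad
Y_k\rav[1/\theta_{k+1},1/\theta_k]\quad(k\ge0).
\]
These sets cover $\R$. For each integer $N>\theta_1$, there is $c_N>0$ such
that, for all $k\ge-1$,
\begin{equation}\label{sep}
T\in[\theta_1,N],\quad y\in Y_k,\quad j_k(T)\ge-\delta
\quad\Longrightarrow\quad|y-1/T|\ge c_N.
\end{equation}
Indeed, the union of $Y_{-1}$ and all $Y_k$ with $\theta_k>N+1$ is at a
positive distance from $[1/N,1/\theta_1]$. For each of the finitely many other
$k$, the compact sets $Y_k$ and
$\{1/T\mid T\in[\theta_1,N],\ j_k(T)\ge-\delta\}$ are disjoint.

\subsection{Step 3: Choosing the steepness of the valley}

Let $M_N\rav\sup\{j(T)\mid j\in\cJ,\ T\le N\}\in[0,\infty)$. Take a smooth
function $K(t)\ge t^3$ such that
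\[
K(T)\ge\frac{T(\delta+M_N)^2}{4c_N^2}
\qquad\text{for }T\ge\theta_1,\ N=\lfloor T\rfloor+1.
\]
Consider a process of \eqref{ex} that rests at $x$ after time $1$, and let
$T\ge\theta_1$.

If $x_1\le0$, then $F(x,T)\ge0$, and we take $s=0$.

If $x_1>0$, take $s\rav x_1\in(0,1]$ and an index $k$ with $x_2/x_1\in Y_k$;
neither depends on $T$. When $j_k(T)<-\delta$, we have
$F(x,T)\ge-\delta s\ge sj_k(T)$. Otherwise, \eqref{sep} gives
\[
F(x,T)-sj_k(T)\ge K(T)c_N^2s^2-(\delta+M_N)s
\ge-\frac{(\delta+M_N)^2}{4K(T)c_N^2}\ge-\frac1T.
\]

On $[0,\theta_1]$, both loss sets are uniformly bounded. In view of
\eqref{exloss}, domination holds with $\varepsilon(T)=C/(1+T)$ for a large
constant $C$. Theorem~\ref{t1} is proved. \qed

\section{Proof of Theorem \ref{t2}}\label{proof2}

Pass to the state variable $\Phi^{-1}(t)(x-x^*(t))$ and denote it by $x$ again.
This translates the initial states by $b^*$ and multiplies the co-state arcs
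by $\Phi(t)$. It changes neither the payoffs nor $\psi(0)$. So we may assume
that
\[
\dot x=D(t)\big(u-u^*(t)\big),\qquad b^*=0,\qquad x^*\equiv0.
\]
Under the control $u^*$, the state does not move. Write
$F_T(\xi)\rav J(\xi,u^*;T)$, and let $\mathbb B_\rho$ be the closed ball of
radius $\rho$ about $0\in\X$.

\subsection{Step 1: The solution of the PMP}

\begin{lemma}\label{l1}
Let $f_0$ be proper. Up to a positive factor, the PMP has exactly one
solution, and it has the form $(\psi^*,1)$. There is $r_0>0$ such that every
point of $\mathbb B_{r_0}$ is reachable, $F_\infty$ is defined and finite on
$\mathbb B_{r_0}$, and
\begin{equation}\label{sub}
F_\infty(\xi)\ge F_\infty(0)-\psi^*(0)\xi+o(\|\xi\|).
\end{equation}
\end{lemma}

\begin{proof}
The control $u^*$ is optimal on each $[0,T]$ in the problem with both ends
fixed. Apply the finite-horizon Maximum Principle, normalize by
$\|\psi(0)\|+\lambda=1$, and let $T\to\infty$ along a subsequence. As in
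\cite{Halkin}, this gives a solution of the PMP. Since $u^*$ is interior, each
solution satisfies
\begin{equation}\label{stat}
\dot\psi=\lambda\frac{\partial f_0}{\partial x}(0,u^*(t),t),\qquad
\psi D=\lambda\frac{\partial f_0}{\partial u}(0,u^*(t),t)\qquad\text{a.e.}
\end{equation}
By controllability, \eqref{stat} with $\lambda=0$ has only the zero solution.
Hence $\lambda>0$, and two solutions with $\lambda=1$ coincide.

By controllability again, $Q\rav\int_0^\theta DD^\top dt$ is invertible for
some $\theta$. Let $u_\xi$ equal $u^*+D^\top Q^{-1}\xi$ on $[0,\theta]$ and
$u^*$ afterwards. For $\xi$ in a small ball $\mathbb B_{r_0}$, this control is
admissible, and its trajectory $x_\xi$ arrives at $\xi$ at time $\theta$. For
$T\ge\theta$,
\[
J(0,u_\xi;T)=J(0,u_\xi;\theta)+F_T(\xi)-F_\theta(\xi).
\]
Thus, $F_\infty(\xi)$ exists, and optimality yields
\[
F_\infty(\xi)-F_\infty(0)\ge F_\theta(\xi)-J(0,u_\xi;\theta).
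\]
By \eqref{stat},
\begin{align*}
F_\theta(\xi)-F_\theta(0)&=\big(\psi^*(\theta)-\psi^*(0)\big)\xi+o(\|\xi\|),\\
J(0,u_\xi;\theta)-F_\theta(0)
 &=\int_0^\theta(\dot\psi^*x_\xi+\psi^*\dot x_\xi)\,dt+o(\|\xi\|)
 =\psi^*(\theta)\xi+o(\|\xi\|).
\end{align*}
Subtracting, we obtain \eqref{sub}.
\end{proof}

\subsection{Step 2: Uniform convergence on slices}

Let $W\rav\{w\in\X\mid pw=0\ \ \forall p\in P\}$. This subspace has
codimension $d$.

\begin{lemma}\label{l2}
Let $f_0$ be proper and $\xi_0\in\mathbb B_{r_0}$. Then $F_T\to F_\infty$
uniformly on the slice $\Sigma\rav(\xi_0+W)\cap\mathbb B_{r_0}$.
\end{lemma}

\begin{proof}
The sets
\[
Z(T,T')\rav\Big\{\int_T^{T'}D(t)v(t)\,dt\ \Big|\ \|v(t)\|\le r\Big\}
\]
are convex and symmetric, and they increase with $T'$. Their union $Z(T)$ has
the support function $p\mapsto r\int_T^\infty\|pD\|\,dt$, which is infinite
outside $P$. So the closure of $Z(T)$ contains $W$. By symmetry, $0$ is in the
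relative interior of $Z(T)$. Each $w\in W$ is the midpoint of $0$ and $2w$,
whence $W\subset Z(T)$. Enclose $W\cap\mathbb B_{2r_0}$ in a polytope lying in
$W$. All its vertices belong to one set $Z(T,T')$. Consequently, for each $T$
there is $T'>T$ such that any point of $\Sigma$ can be steered to any other
during $[T,T']$.

Now we use a gliding hump. If the convergence is not uniform, there is
$\eta>0$ such that
\begin{equation}\label{hump}
|F_{t''}(\xi)-F_{t'}(\xi)|>\eta
\end{equation}
holds for arbitrarily large $t'$, with some $t''>t'$ and $\xi\in\Sigma$. First
steer the state to $\xi_0$. Suppose that the control has been defined up to a
time $T$ at which the state is in $\Sigma$. Take $T'$ as above, and then take
$\xi,t',t''$ satisfying \eqref{hump} with $t'>T'+1$. Steer the state to $\xi$
during $[T,T']$, and apply $u^*$ until $t''$. Repeating this, we obtain an
admissible control whose cost over each of the intervals $[t',t'']$ exceeds
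$\eta$ in absolute value. Its cost integral diverges, which is impossible for
a proper cost.
\end{proof}

\subsection{Step 3: Proof of (a) and (b)}

Put
\[
G_n(\xi)\rav F_{\tau_n}(\xi)-F_\infty(0)+\psi^*(0)\xi,\qquad
G(\xi)\rav\lim_{n\to\infty}G_n(\xi).
\]
Then $G(0)=0$, and $G(\xi)\ge o(\|\xi\|)$ by \eqref{sub}.

Suppose that $(\psi^*,1)$ is not $\tau$-limiting. By \eqref{grad}, there are
$c>0$ and $\rho\in(0,r_0)$ such that $\|\nabla G_n\|\ge c$ on $\mathbb B_\rho$
for all large $n$. We may decrease $\rho$ without changing $c$. A solution of
$\dot\gamma_n=-\nabla G_n(\gamma_n)/\|\nabla G_n(\gamma_n)\|$ has unit speed.
As long as it stays in $\mathbb B_\rho$, it can be continued and satisfies
\begin{equation}\label{desc}
G_n(\gamma_n(s))\le G_n(\gamma_n(0))-cs.
\end{equation}

(a) Choose $\rho$ so that $G\ge-c\rho/2$ on $\mathbb B_\rho$, and let
$\gamma_n(0)=0$. Then $G_n(\gamma_n(\rho))\le-c\rho+o(1)$. If $d=0$, this
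contradicts the uniform convergence on $\mathbb B_\rho$ given by
Lemma~\ref{l2}. If $m=1$, then $\gamma_n(\rho)=\pm\rho$, and this contradicts
the convergence at these two points.

(b) Here $G$ is continuously differentiable near $0$, and $\nabla G(0)=0$.
Choose $\rho$ so that $\|\nabla G\|\le c/8$ on $\mathbb B_\rho$. Then
$|G|\le c\rho/8$ there. Let the unit vector $p$ span $P$. By Lemma~\ref{l2},
$G_n\to G$ uniformly on each slice
$\Sigma_y\rav\{\xi\in\mathbb B_\rho\mid p\xi=y\}$. Therefore each real $y$
belongs to only finitely many of the open sets
\[
O_n\rav\{p\xi\mid\|\xi\|<\rho,\ G_n(\xi)<-c\rho/4\}.
\]
By the Baire theorem, some segment
$[y_0-\eta,y_0+\eta]\subset(-\rho/2,\rho/2)$ with $\eta>0$ is disjoint from
$O_n$ for all large $n$.

Start $\gamma_n$ from $\xi_0\rav y_0p^\top$. It stays in the interior of
$\mathbb B_\rho$ for $s\le\rho/2$. By \eqref{desc}, $p\gamma_n(\rho/2)\in O_n$
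for large $n$. So the curve meets
$\Sigma_{y_0-\eta}\cup\Sigma_{y_0+\eta}$ at some point $\xi_n$. Since it has
unit speed, \eqref{desc} gives
\[
G_n(\xi_n)-G_n(\xi_0)\le-c\|\xi_n-\xi_0\|.
\]
By the uniform convergence on these two slices, the left-hand side equals
\[
G(\xi_n)-G(\xi_0)+o(1)\ge-\tfrac c8\|\xi_n-\xi_0\|+o(1).
\]
This is impossible, because $\|\xi_n-\xi_0\|\ge\eta$.

\subsection{Step 4: Proof of (c)}

For a smooth function $S(x,t)$ with $S(\cdot,0)=0$, put
\[
g_S(x,u,t)\rav\frac{\partial S}{\partial t}(x,t)
 +\frac{\partial S}{\partial x}(x,t)D(t)\big(u-u^*(t)\big).
\]
Along any trajectory, the integral of $g_S$ over $[0,T]$ is $S(x(T),T)$. For
the cost
\begin{equation}\label{cost}
f_0=e^{-t}\|u-u^*(t)\|^2+g_S,
\end{equation}
we have $F_T=S(\cdot,T)$. Substitution into \eqref{pmp} shows that
$\psi^*(t)=\frac{\partial S}{\partial x}(0,t)$, $\lambda^*=1$ is a solution of
the PMP. Note that $\psi^*(0)=0$.

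Take a nonzero $p\in P$ and a row vector $p'$ linearly independent of it. Put
$y\rav px$ and $w\rav p'x$. Along any trajectory, $y(t)$ has a limit
$y_\infty$, and
\begin{equation}\label{tail}
|y(t)-y_\infty|\le e_p(t)\rav\operatorname{diam}U\int_t^\infty\|pD(s)\|\,ds\to0.
\end{equation}
Choose a smooth positive function $\varphi\ge e_p$ that tends to zero. Let
$\chi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$
on $[-1,1]$ and to $0$ outside $(-2,2)$. Define
\[
S(x,t)\rav\alpha(t)\Big(\varphi(t)\sqrt{1+z^2}-\chi(z)(2+\sin w)\Big),
\qquad z\rav\frac{y}{\varphi(t)}-4.
\]

If $y_\infty=0$, then $z\le-3$ along the whole trajectory, by \eqref{tail}. If
$y_\infty\ne0$, then $|z|\to\infty$. In both cases $\chi(z)=0$ for large $t$,
and $S(x(t),t)\to|y_\infty|$. Thus, the cost \eqref{cost} is proper, and
$F_\infty(\xi)=|p\xi|$.

Let $t\ge2$ and $|w|\le1$. If $|z|\le1$, then
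$|\partial S/\partial w|=\cos w\ge\cos1$. If $|z|\ge1$, the two terms of
\[
\frac{\partial S}{\partial y}=\frac{z}{\sqrt{1+z^2}}
 +\frac{-\chi'(z)(2+\sin w)}{\varphi(t)}
\]
do not have opposite signs, and so $|\partial S/\partial y|\ge1/\sqrt2$. Hence
$I(\xi;T)$ is bounded away from zero for small $\xi$ and $T\ge2$. By
Lemma~\ref{l1} and \eqref{grad}, there is no limiting solution.

\subsection{Step 5: Proof of (d)}

Take linearly independent $p_1,p_2\in P$ and put $y\rav(p_1x,p_2x)$. By
\eqref{tail}, along any trajectory,
$\|y(t)-y_\infty\|\le e(t)\rav e_{p_1}(t)+e_{p_2}(t)$.

Multiply the function of Proposition~\ref{plane} by a smooth function of $y$
that is compactly supported in $(-1,1)^2$ and equals $1$ near $0$. Extend the
product by zero and denote it by $\tilde R$. The function
\[
\Lambda(\sigma)\rav\max_{y\in\R^2}
 \Big\|\frac{\partial\tilde R}{\partial y}(y,\sigma)\Big\|
\]
is locally bounded. So there is a smooth function $\sigma(t)\ge1$ that tends
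to infinity slowly enough for $\Lambda(\sigma(t))e(t)\to0$. Put
\[
S(x,t)\rav\alpha(t)\tilde R(y,\sigma(t)),\qquad g\rav g_S.
\]
Along any trajectory, for $t\ge2$,
\[
|S(x(t),t)|\le|\tilde R(y_\infty,\sigma(t))|+\Lambda(\sigma(t))e(t)\to0.
\]
Thus, the integral of $g$ is zero, and $f_0+g$ is proper whenever $f_0$ is.

Adding $g$ to the cost adds $\frac{\partial S}{\partial x}(\xi,T)$ to
$I(\xi;T)$. By Proposition~\ref{plane} and the independence of $p_1,p_2$, the
norm of this term tends to infinity as $\xi\to0$, $T\to\infty$. If the
original $I$ is bounded near $0$, then the new one tends to infinity in norm,
and \eqref{grad} cannot hold. By Lemma~\ref{l1}, there is no solution of the
PMP with $\lambda^*=0$. So $f_0+g$ has no limiting solution.

Finally, the choice $f_0=e^{-t}\|u-u^*(t)\|^2$ gives a cost $f_0+g$ with
$F_\infty\equiv0$. Theorem~\ref{t2} is proved. \qed

\begin{remark}
Part (a) applies to processes that are not weakly uniformly overtaking
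optimal. Let $\dot x=u\in[-1,1]$, $x(0)=0$, $u^*\equiv0$, and $f_0=g_S$ with
$S=-\alpha(t)\chi\big(t(t-x)-3\big)$. The difference $t-x(t)$ is nonnegative
and nondecreasing, so $S(x(t),t)=0$ for large $t$, and the cost is proper.
However, the infimum of the losses equals $-1$ at every horizon $T\ge3$.
\end{remark}

\section*{Appendix A: proof of Proposition \ref{plane}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first construct uniformly convergent functions without small gradients
whose limit vanishes on a product of two sets of positive measure. Then we
compose them with maps that send every point, in the limit, into this product.
Write $\partial_i$ for $\partial/\partial y_i$.

\begin{lemma}\label{l3}
There are compact sets $E^1,E^2\subset[-2,2]$, each of measure at least $3$,
and a $C^\infty$ function $(y,\sigma)\mapsto V_\sigma(y)$ on
$\R^2\times[1,\infty)$ such that
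\begin{equation}\label{big}
|\partial_1V_\sigma|+|\partial_2V_\sigma|\ge1\quad\text{everywhere},
\end{equation}
and $V_\sigma$ converges uniformly, as $\sigma\to\infty$, to a continuous
function $V_\infty$ that vanishes on $E^1\times E^2$.
\end{lemma}

\begin{proof}
For $n=1,2,\dots$, we construct a smooth function $V_n$ satisfying \eqref{big}
and sets $E^1_n,E^2_n$ that decrease with $n$. Each set is a finite union of
disjoint segments of total length greater than $3$. A \emph{cell} is a product
$\Delta^1\times\Delta^2$ of their components. With $i=1$ for odd $n$ and $i=2$
for even $n$, we require that
\begin{equation}\label{cell}
V_n(y)=\pm5\,(y_i-\operatorname{mid}\Delta^i)\quad\text{on each cell},
\end{equation}
where $\operatorname{mid}$ denotes the midpoint and the sign depends on the
cell. Let $a_n$ be the largest half-length of a component of $E_n^i$. We begin
with $V_1\rav5y_1$ and $E_1^1=E_1^2\rav[-2,2]$.

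\emph{New segments.} Let stage $n$ be complete; by symmetry, let $i=1$. Replace
each component $\Delta$ of $E^1_n$ by a shorter concentric segment $\Delta^-$
that is longer than half of $\Delta$. In the interior of each component of
$E_n^2$, choose a nonempty finite family of disjoint segments $L$, each at
least $20$ times shorter than every component of $E^1_n$. The segments
$\Delta^-$ form $E^1_{n+1}$, and the segments $L$ form $E^2_{n+1}$. They can be
chosen so that both total lengths still exceed $3$. Note that
$a_{n+1}\le a_n/20$.

Outside the cells of stage $n$, put $V_{n+1}\rav V_n$. Fix a cell
$\Delta\times\Delta'$. After a translation and a change of sign,
$\Delta=[-a,a]$ and $V_n=5y_1$ on this cell.

\emph{Two auxiliary functions.} There are smooth functions $\nu,\zeta$ on
$\Delta'$ such that
\begin{itemize}
\item[(A)] $0\le\nu\le5$ and $|\zeta|\le(5-\nu)a/2$, with $(\nu,\zeta)=(5,0)$
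near the ends of $\Delta'$;
\item[(B)] at each point, either $\nu\ge1$ or $|\zeta'|-a|\nu'|\ge1$;
\item[(C)] $\nu=0$ and $\zeta=\pm5(y_2-\operatorname{mid}L)$ on each
$L\subset\Delta'$.
\end{itemize}
To see this, enumerate the segments $L_1,\dots,L_N\subset\Delta'$ from left to
right. Put $\zeta\rav(-1)^k5(y_2-\operatorname{mid}L_k)$ on $L_k$. The length of
$L_k$ is at most $a/10$, so $|\zeta|\le a/4$ there. Between $L_k$ and
$L_{k+1}$, let $\zeta$ run smoothly to the value $(-1)^k2a$, stay there, and
return. To the left of $L_1$ and to the right of $L_N$, let it likewise run to
$\pm2a$ and stay there for a while. We make these runs so fast that
$|\zeta'|\ge5$ whenever $|\zeta|<7a/4$.

On the part of $\Delta'$ used so far, put $\nu\rav\Gamma(\zeta)$. Here
$\Gamma:\R\to[0,1]$ is smooth, $\Gamma(\zeta)=0$ for $|\zeta|\le a/4$,
$\Gamma(\zeta)=1$ for $|\zeta|\ge7a/4$, and $|\Gamma'|\le4/(5a)$. Such a
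function exists because $\frac{3a}{2}\cdot\frac4{5a}>1$. Wherever $\nu<1$, we
have $|\zeta'|-a|\nu'|\ge|\zeta'|/5\ge1$. On the two remaining end pieces of
$\Delta'$, move $(\nu,\zeta)$ smoothly along the straight segment between
$(1,\pm2a)$ and $(5,0)$. Now (A)--(C) hold.

\emph{The new function.} Let $q:\Delta\to[0,1]$ be smooth, even, and
nonincreasing in $|y_1|$, equal to $1$ on $\Delta^-$ and to $0$ near $\pm a$.
On the cell, put
\[
V_{n+1}(y)\rav5y_1\big(1-q(y_1)\big)+q(y_1)\big(\nu(y_2)y_1+\zeta(y_2)\big).
\]
This function coincides with $V_n$ near the boundary of the cell, so $V_{n+1}$
is smooth on $\R^2$. By (C), it satisfies \eqref{cell} with $i=2$ on each new
cell $\Delta^-\times L$. By (A), $|V_{n+1}|\le5a$ on $\Delta\times\Delta'$.
Hence
\begin{equation}\label{step}
\sup|V_{n+1}-V_n|\le10a_n.
\end{equation}
Further,
\[
\partial_1V_{n+1}=5(1-q)+q\nu+q'\cdot\big(\zeta-(5-\nu)y_1\big),\qquad
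|\partial_2V_{n+1}|\ge q\big(|\zeta'|-a|\nu'|\big).
\]
We have $y_1q'\le0$, and $q'\ne0$ only for $|y_1|>a/2$. So, by (A), the term
containing $q'$ is nonnegative. Now (B) yields
\[
\partial_1V_{n+1}+|\partial_2V_{n+1}|\ge5(1-q)+q\ge1.
\]
On the cell, $\partial_1V_n=5$ and $\partial_2V_n=0$. Therefore every convex
combination of $V_n$ and $V_{n+1}$ satisfies \eqref{big} there. Outside the
cells, it does so by induction.

\emph{Passing to the limit.} Let $\vartheta:[0,1]\to[0,1]$ be smooth, equal to
$0$ near $0$ and to $1$ near $1$. For $\sigma\in[n,n+1]$, put
$V_\sigma\rav V_n+\vartheta(\sigma-n)(V_{n+1}-V_n)$. Then \eqref{big} holds for
all $\sigma$, and $V_\sigma$ converges uniformly by \eqref{step}. The sets
$E^i\rav\bigcap_nE^i_n$ have measure at least $3$. By \eqref{cell},
$|V_n|\le5a_n\to0$ on $E^1\times E^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plane}]
Put $\varkappa(s)\rav\frac32+\operatorname{sign}(s)\sqrt{|s|}$. For $|s|\le2$,
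this number lies in $(0,3)$. For $i=1,2$, define
\[
\mu^i(t)\rav\operatorname{meas}\big(E^i\cap(-\infty,t]\big),\qquad
h^i(s)\rav\min\{t\mid\mu^i(t)=\varkappa(s)\}.
\]
The function $\mu^i$ is nondecreasing, $1$-Lipschitz, and locally constant
outside $E^i$. Hence $h^i$ takes its values in $E^i$ and satisfies
\begin{equation}\label{exp}
h^i(s')-h^i(s)\ge\varkappa(s')-\varkappa(s)\qquad\text{for }s'>s.
\end{equation}
It is also continuous from the left. Indeed, its left limit $t$ at $s$
satisfies $t\le h^i(s)$ and $\mu^i(t)=\varkappa(s)$, so $t=h^i(s)$.

Take a smooth function $\omega\ge0$ with integral $1$ supported in $(0,1)$.
For $|s|<1$ and $\sigma\ge1$, put
\[
h^i_\sigma(s)\rav\int_0^1h^i(s-t/\sigma)\,\omega(t)\,dt
=\sigma\int_{-2}^{2}h^i(t)\,\omega\big(\sigma(s-t)\big)\,dt.
\]
This function is smooth in $(s,\sigma)$ and takes its values in $[-2,2]$. The
averaging is one-sided, so left continuity gives $h^i_\sigma(s)\to h^i(s)$ for
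\emph{every} $s$, including the points where $h^i$ jumps. By \eqref{exp},
\begin{equation}\label{der}
\frac{dh^i_\sigma}{ds}(s)\ge\int_0^1\varkappa'(s-t/\sigma)\,\omega(t)\,dt
\ge\frac1{2\sqrt{|s|+1/\sigma}}.
\end{equation}

Define
\[
R(y,\sigma)\rav V_\sigma\big(h^1_\sigma(y_1),h^2_\sigma(y_2)\big).
\]
This function is smooth and bounded. The required estimate of its gradient
follows from \eqref{big} and \eqref{der}. Finally, $V_\sigma$ converges
uniformly to the continuous function $V_\infty$, and so, for every $y$,
\[
\lim_{\sigma\to\infty}R(y,\sigma)=V_\infty\big(h^1(y_1),h^2(y_2)\big)=0.
\qedhere
\]
\end{proof}

\end{document}
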